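# Cut pursuit: a short proof of finite convergence by sorting the nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landrieu and Obozinski proved that cut pursuit minimizes the sum of a differentiable convex function and a graph total variation in at most $n$ iterations, where $n$ is the number of nodes. The core of their theorem is that optimality can be tested along indicator vectors of sets. We prove the test and the convergence in one paragraph each, from the definitions. Once the nodes are sorted along a given direction, the absolute values disappear from the directional derivative, and the test follows from a telescoping sum. The argument also covers non-convex and nonsmooth terms on nodes and edges.

**Key words.** cut pursuit, total variation, optimality condition, directional derivative

**AMS subject classifications.** 90C25, 90C46, 90C35

## 1. Introduction.

Total variation regularization [12] is a standard way to recover signals that are constant on a few regions of an image or a graph. The cut pursuit algorithm of Landrieu and Obozinski [6] turns this structure into speed. It optimizes one value per region, and then uses a graph cut to decide how the regions should be split. It has since been extended to nonsmooth objectives [9], parallelized [10] and adapted to point clouds [13].

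The main theorem of [6] has two parts: an optimality certificate [6, Prop. 3], and convergence to a global minimizer in at most $n$ steps [6, Prop. 5]. The difficulty lies in the certificate. The algorithm inspects only the directions $\mathbf 1_B$, for $B$ a set of nodes, and one must show that no other direction can decrease the objective when none of these does.

For a differentiable objective this would follow from the linearity of the derivative. Our observation is that the same reasoning applies to the total variation, provided the nodes are first numbered in the right order. Section 2 proves both parts in this way, under the original hypotheses. Section 3 gives an extension that the main proof does not use. The separate $\ell_0$ algorithm of [6] is not considered here.

### 1.1. Notations.

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with weights $w_{ij}=w_{ji}\ge 0$, where $w_{ij}=0$ if $i$ and $j$ are not adjacent. We write $\mathbf 1_B$ for the indicator vector of $B\subset V$. For a partition $\Pi$ of $V$, $\operatorname{span}(\Pi)$ is the space of vectors that are constant on each element of $\Pi$. Directional derivatives are one-sided:
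$$Q'(x,u)=\lim_{h\downarrow 0}\frac{Q(x+hu)-Q(x)}{h}.$$

### 1.2. Problem and algorithm considered.

**1.2.1. The objective and its derivative.** Given a convex differentiable function $f:\mathbb R^n\to\mathbb R$ and $\lambda\ge0$, the goal is to minimize
$$Q(x)=f(x)+\lambda\,\mathrm{TV}(x),\qquad \mathrm{TV}(x)=\sum_{i<j}w_{ij}\,|x_i-x_j|. \tag{1}$$
Differentiating term by term gives
$$Q'(x,u)=\langle\nabla f(x),u\rangle+\lambda\sum_{\substack{i<j\\ x_i\ne x_j}}w_{ij}\operatorname{sign}(x_i-x_j)\,(u_i-u_j)+\lambda\sum_{\substack{i<j\\ x_i= x_j}}w_{ij}\,|u_i-u_j|. \tag{2}$$
Each summand is symmetric in $i$ and $j$, so (2) holds for any numbering of the nodes. In particular $Q'(x,\pm\mathbf 1_V)=\pm\langle\nabla f(x),\mathbf 1_V\rangle$, and therefore
$$Q'(x,\mathbf 1_V)=0\quad\text{whenever $x$ minimizes $Q$ on the line } x+\mathbb R\mathbf 1_V. \tag{3}$$

**1.2.2. Successive partitions.** The *reduced problem* of a partition $\Pi$ is the minimization of $Q$ over $\operatorname{span}(\Pi)$. As in [6], we assume that the reduced problems met by the algorithm have solutions and are solved exactly.

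> **Algorithm 1** (cut pursuit [6])
>
> Set $\Pi\leftarrow\{V\}$ and let $x_\Pi$ solve the reduced problem.
>
> **While** $\min_{B\subset V}Q'(x_\Pi,\mathbf 1_B)<0$:
> 1. Choose a set $B$ attaining the minimum.
> 2. Replace each $A\in\Pi$ by the connected components of $A\cap B$ and of $A\setminus B$.
> 3. Let $x_\Pi$ solve the new reduced problem.
>
> **Return** $x_\Pi$.

In [6] the quantity minimized over $B$ is written $\langle\nabla Q_S(x),\mathbf 1_B\rangle+\lambda w_{S^c}(B,B^c)$, where $S$ is the set of edges with $x_i\ne x_j$. This is (2) at $u=\mathbf 1_B$: the scalar product is the sum of the first two terms, and the cut weight is the third. A minimizing set is called a *steepest binary cut*. How it is computed plays no role below.

### 1.3. Related work.

The proof of the certificate in [6, App. B] constructs a subgradient. It describes the subdifferential of the nonsmooth part of $Q$, and shows that the source and sink capacities of an auxiliary network balance on each constant component of $x$. The max-flow min-cut theorem then gives a saturating flow, which is converted into the required subgradient.

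A remark in the same appendix replaces the flow by a result of submodular analysis, namely that the total variation is the support function of the base polytope of the cut function [1, 3]. That result contains the difficulty, and a complementarity condition still has to be checked. Kumar and Bach [5] rely on the same duality for a related algorithm with quadratic $f$.

The most elementary complete proof that we know is due to Raguet and Landrieu [9, §2.2], who also allow separable nonsmooth terms. We take from them the idea of working only with directional derivatives. Their proof has two stages. A recursion first modifies a descent direction, one constant component at a time, until neighbors of equal sign have equal values [9, Lem. 2.1]. A second argument then extracts a descending component [9, Prop. 2.4]. Here one identity replaces both stages, and the direction is never modified.

Two neighboring theories contain similar criteria. In the continuous setting, Cristinelli, Iglesias and Walter [2] analyze a conditional gradient method by using the coarea and layer-cake formulas to pass from functions to sets. In discrete convex analysis, optimality is tested along indicator vectors for L-convex functions [8, Chap. 7] and for convex cost tension problems [4, 11].

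The device that we use is classical. Sorting a vector and expanding it over nested sets underlies the greedy algorithm of Edmonds [3] and the Lovász extension [7]. In that language, the equality in (4) below says that $Q'(x,\cdot)$ is the Lovász extension of $B\mapsto Q'(x,\mathbf 1_B)$, which could also be deduced from the coarea formula. Our contribution is only the shortcut: if the direction is sorted first, this equality can be read off (2). No flow, subgradient, recursion or coarea formula is then needed.

## 2. A direct proof for total variation regularization.

We first establish the certificate, and then apply it to the last iterate of the algorithm.

### 2.1. Optimality from binary cuts.

**Proposition 1** ([6, Prop. 3]). *A vector $x$ minimizes $Q$ over $\mathbb R^n$ if and only if $\min_{B\subset V}Q'(x,\mathbf 1_B)=0$ and $Q'(x,\mathbf 1_V)=0$.*

*Proof.* ($\Rightarrow$) At a minimizer all directional derivatives are nonnegative. Moreover $Q'(x,\mathbf 1_\varnothing)=0$, and (3) applies.

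($\Leftarrow$) Let $d\in\mathbb R^n$, and number the nodes so that $d_1\ge\dots\ge d_n$. With $B_k=\{1,\dots,k\}$, we have the telescoping sum
$$d=d_n\mathbf 1_V+\sum_{k<n}(d_k-d_{k+1})\,\mathbf 1_{B_k}.$$
If $u_1\ge\dots\ge u_n$, then $|u_i-u_j|=u_i-u_j$ throughout (2). So $Q'(x,\cdot)$ agrees with a single linear form on all nonincreasing vectors, and these include $d$, $\mathbf 1_V$ and every $\mathbf 1_{B_k}$. Hence
$$Q(x+d)-Q(x)\ \ge\ Q'(x,d)\ =\ d_n\,Q'(x,\mathbf 1_V)+\sum_{k<n}(d_k-d_{k+1})\,Q'(x,\mathbf 1_{B_k})\ \ge\ 0, \tag{4}$$
where the first inequality is the convexity of $Q$ and the last follows from the hypothesis. ∎

### 2.2. Refinement of the partition and convergence.

**Proposition 2** ([6, Props. 4 and 5]). *Whatever choices are made in Algorithm 1, each iteration strictly decreases $Q$. The algorithm stops after at most $n-1$ iterations and returns a global minimizer of $Q$.*

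*Proof.* Suppose that an iteration chooses $B$ and turns $\Pi$ into $\Pi_{\rm new}$. Both $x_\Pi$ and $\mathbf 1_B$ belong to $\operatorname{span}(\Pi_{\rm new})$, and $Q'(x_\Pi,\mathbf 1_B)<0$. So for small $h>0$,
$$Q(x_{\Pi_{\rm new}})\le Q(x_\Pi+h\mathbf 1_B)<Q(x_\Pi).$$
The two reduced problems thus have different optimal values, and $\Pi_{\rm new}$ is a strict refinement of $\Pi$. A partition of $V$ has at most $n$ elements, so there are at most $n-1$ iterations. On exit, $\min_BQ'(x_\Pi,\mathbf 1_B)$ is nonnegative, hence zero because $B=\varnothing$ is allowed. Also $Q'(x_\Pi,\mathbf 1_V)=0$ by (3), since the line $x_\Pi+\mathbb R\mathbf 1_V$ lies in $\operatorname{span}(\Pi)$. By Proposition 1, $x_\Pi$ minimizes $Q$. ∎

This completes the proof of the main theorem. The same proof allows any initial partition, as in the warm starts of [6, §2.6]. It also allows any set $B$ with $Q'(x_\Pi,\mathbf 1_B)<0$ in place of a steepest one.

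**Without convexity of $f$.** For any differentiable $f$, the first-order condition $0\in\nabla f(x)+\lambda\,\partial\mathrm{TV}(x)$ says that $x$ minimizes the convex function $z\mapsto\langle\nabla f(x),z\rangle+\lambda\mathrm{TV}(z)$. By (2), this function has the same directional derivatives at $x$ as $Q$. Proposition 1 therefore shows that the first-order condition is equivalent to the two equalities of the certificate, which recovers [6, Prop. 7].

## 3. Generalized penalties on nodes and edges.

The equality in (4) depends only on the fact that each nonsmooth term is a function of one difference $x_i-x_j$. Terms on nodes take this form too, if we add a coordinate of index $0$ that equals $0$ for every vector. Consider then
$$Q(x)=f(x)+\sum_{0\le j<i\le n}\phi_{ij}(x_i-x_j), \tag{5}$$
with $f$ differentiable and $\phi_{ij}:\mathbb R\to(-\infty,+\infty]$. We assume that the directional derivatives $\phi_{ij}'(a,\pm1)$ exist in $(-\infty,+\infty]$ wherever $\phi_{ij}(a)$ is finite. No convexity is required.

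**Proposition 3.** *Let $Q$ be as in (5) and let $Q(x)<\infty$. Then $Q'(x,d)\ge0$ for all $d\in\mathbb R^n$ if and only if $Q'(x,\mathbf 1_B)\ge0$ and $Q'(x,-\mathbf 1_B)\ge0$ for all $B\subset V$.*

*Proof.* Only sufficiency needs an argument. Let $t_0<\dots<t_r$ be the distinct values among $d_0=0,d_1,\dots,d_n$. For $1\le k\le r$, set
$$c_k=t_k-t_{k-1}>0,\qquad u^k_i=1_{\{d_i\ge t_k\}}-1_{\{0\ge t_k\}}\quad(0\le i\le n).$$
Then $u^k_0=0$, each $u^k$ has the form $\pm\mathbf 1_B$, and $d=\sum_kc_ku^k$ by telescoping.

Fix a pair $(i,j)$, and put $a=x_i-x_j$ and $s=\operatorname{sign}(d_i-d_j)$. Each difference $u_i^k-u_j^k$ is $0$ or $s$. By positive homogeneity,
$$\phi_{ij}'(a,d_i-d_j)=\sum_kc_k\,\phi_{ij}'(a,u_i^k-u_j^k).$$
Indeed, both sides vanish if $s=0$, and otherwise both equal $|d_i-d_j|\,\phi_{ij}'(a,s)$, which may be $+\infty$. No term equals $-\infty$, so we may sum over the pairs and add $\langle\nabla f(x),d\rangle$. This gives $Q'(x,d)=\sum_kc_kQ'(x,u^k)\ge0$. ∎

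The expansion of $d$ used here is a conformal decomposition in the sense of network optimization [11]. Taking $\phi_{ij}=\lambda w_{ij}|\cdot|$ for $j\ge1$, and letting $\phi_{i0}$ be the separable terms, yields the certificate of Raguet and Landrieu [9, Prop. 2.4]. For general $\phi_{ij}$, we do not claim that the condition can be tested efficiently.

## 4. Conclusion.

The convergence of cut pursuit rests on two facts: the directional derivative of the objective is linear on vectors sorted in a common order, and a partition of $n$ nodes can be strictly refined at most $n-1$ times. Flows and submodularity make the steepest binary cut fast to compute, but the proof of correctness needs neither.
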